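# Leader Speed Requirements for Confinement Control of Double Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elamvazhuthi, Wilson and Berman showed that one rapidly circling leader, which repels damped double-integrator followers with a force $A/r^{2\alpha-1}$, $\alpha>1$, confines those that start nearly at rest near the center. We ask how fast the leader must move to keep in a disc of radius $R$ every follower that starts within $R/2$ of the center with speed at most $V$. We assume that the followers do not interact, that $\varepsilon=A/(V^2R^{2\alpha-2})$ is small, that $V\ge 4kR$ for the damping coefficient $k$, and that the disc is fixed or moves slowly. If $\alpha<3/2$, no speed suffices. If $\alpha>3/2$, every leader path needs a speed of order at least $V\varepsilon^{-1/(2\alpha-3)}$, and circling succeeds within a factor $O(\log(V/kR))$ of this bound. For the inverse-square law $\alpha=3/2$, the required speed is exponential in $1/\varepsilon$, up to the same factor. For circling about a fixed disc under this law, the threshold is $\exp((1+o(1))\pi RV^2/2A)$ as $V\to\infty$. The general bounds extend to $\mathbb R^d$, where the critical exponent is $(d+1)/2$.

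## I. Introduction

In this work, we estimate how fast a single repulsive leader has to move in order to hold a group of inertial followers together. A leader that circles the group acts as a fence. At any instant, however, it occupies only one point of the fence, and a fast follower can slip through between two passes. The top speed of the leader is therefore a basic design constraint.

Our starting point is the open-loop strategy of Elamvazhuthi, Wilson and Berman [1], who superpose a fast circular motion on a slow target trajectory. Their confinement theorem holds for all $\alpha>1$ and is local: it supplies some neighborhood of the rest state and some frequency, without estimating either. They report from simulations that the frequency affects which initial states remain confined. We prescribe the initial states instead, and ask for the least speed $W_*$ of *any* leader path that confines them all.

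Under the assumptions in the abstract, the answer in the plane changes at the inverse-square law (Theorem IV.4). For $1<\alpha<3/2$, we have $W_*=\infty$, although local confinement is possible. For $\alpha>3/2$, we obtain two scaling laws:

- If $A\to0$ with the other parameters fixed, then $W_*$ has exact order $A^{-1/(2\alpha-3)}$.
- If $V\to\infty$ with the other parameters fixed, then $W_*$ has order $V^{(2\alpha-1)/(2\alpha-3)}$, up to a factor $\log V$.

The input of [1] attains the upper bounds, so it is optimal up to a constant in the first limit and up to a logarithm in the second. Feedback does not improve the lower bound for sufficiently large finite groups (Remark III.4). For $\alpha=3/2$ and a fixed disc, we also find the sharp exponential rate of the circular input (Theorem V.1).

Confinement by one repelling agent has mostly been studied for first-order followers [2]–[5]. In particular, Bressan, Mazzola and Nguyen [4] obtain a necessary condition from a volume estimate, and a sufficient one by spreading the agent over a hypersurface. They do not estimate the speed that this requires. Ko and Zuazua [6] treat second-order agents and prove controllability for one evader. Circling repulsive beams are also used to trap atoms [7] and colloids [8].

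The closest speed bounds that we know come from the search literature [9], [10]. Francos and Bruckstein [10] show by an area argument that a sweeper with a sensor of length $2r$ needs speed at least $\pi RV/r$ to confine evaders of speed $V$, and that circling is within a constant factor of this. Our leader has no given range and captures no one. Its effective range is set by the force law, and it can also accelerate the followers that it turns back.

Our lower bound uses Liouville's theorem, in the spirit of Aizenman's work on sets avoided by measure-preserving flows [11]. Our upper bound adapts Neishtadt's exponentially accurate averaging [12] to a force that is short, strong and singular. Complete proofs are given.

## II. Problem Statement

We consider the model of [1] in $\mathbb R^d$, $d\ge2$. The leader is at $x_l(t)$, and each follower obeys

$$\dot x=v,\qquad \dot v=A\frac{x-x_l}{|x-x_l|^{2\alpha}}-kv, \tag{1}$$

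where $A,k>0$ and $\alpha>1$. Let $\gamma:[0,\infty)\to\mathbb R^d$ be a Lipschitz target trajectory with $\gamma(0)=0$.

**Definition II.1.** Let $R,V>0$. A leader path is *confining* if $|x_l(t)-\gamma(t)|\ge R$ for all $t\ge0$, and every solution of (1) with $|x(0)|\le R/2$ and $|v(0)|\le V$ satisfies $|x(t)-\gamma(t)|<R$ for all $t\ge0$. The *required speed* $W_*$ is the infimum of the Lipschitz constants of confining paths, with $W_*=\infty$ if there are none.

As in [1], one path has to serve any number of followers. Unlike [1], we prescribe the initial set and use an infinite horizon. Define

$$\varepsilon=\frac{A}{V^2R^{2\alpha-2}},\qquad \kappa=\frac{kR}{V},\qquad \sigma=2\alpha-d-1 .$$

We assume throughout that $\kappa\le1/4$, so that damping alone does not confine the followers. Except in the statements of Theorems IV.4 and V.1, we measure lengths in units of $R$ and speeds in units of $V$. Then (1) becomes

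$$\dot x=v,\qquad \dot v=F(x-x_l)-\kappa v,\qquad F(\xi)=\frac{\varepsilon\,\xi}{|\xi|^{2\alpha}}, \tag{2}$$

and the initial set is $\mathcal X=\{|x|\le1/2,\ |v|\le1\}$.

Both bounds are governed by the function

$$J(h)=1+\int_h^1r^{-\sigma-1}\,dr,\qquad 0<h\le1 .$$

It is bounded if $\sigma<0$, equals $1+\log(1/h)$ if $\sigma=0$, and is comparable to $h^{-\sigma}$ if $\sigma>0$. Informally, a leader spread over the unit sphere creates a potential of size $\varepsilon J(h)$ at depth $h$. Followers are therefore stopped at the depth where $\varepsilon J(h)\approx1$. The leader must sweep the sphere at resolution $h$ within time $h$, which takes speed $h^{1-d}$. The next two sections make this precise.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ and $\alpha$ unless stated otherwise.

## III. Phase-Volume Analysis

We first show that a slow leader has little effect on most followers. In this section, $x_l$ is any path with Lipschitz constant $W$. It need not stay outside the ball.

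Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. For $0<h\le1$, the *truncated system* is (2) with $F$ replaced by $F_h(\xi)=\zeta(|\xi|/h)F(\xi)$. Its solutions are global, and they solve (2) as long as $|x-x_l|\ge h$. We write $z$ for the initial state.

**Lemma III.1.** *Let $t_1\ge1$, and allow $C$ to depend on $t_1$. For the truncated system, every Borel $\psi\ge0$ and every $t\le t_1$,*

$$\int_{\mathcal X}\psi(x(t))\,\mathbf 1_{\{|v(t)|\le2\}}\,dz\le C\int_{\mathbb R^d}\psi . \tag{3}$$

*Moreover, the states in $\mathcal X$ for which there is a $t\le t_1$ with $|x(t)-x_l(t)|\le h$ and $|v|\le2$ on $[0,t]$ have measure at most $Ch^{d-1}(W+2)$.*

*Proof.* The vector field has divergence $-d\kappa$, so the flow has Jacobian $e^{-d\kappa t}$. A change of variables gives (3).

For the second claim, consider the times $t'\le t_1$ that are multiples of $h/(W+2)$. At the last such time $t'\le t$, we have $|x(t')-x_l(t')|\le2h$ and $|v(t')|\le2$. By (3), each $t'$ accounts for measure at most $Ch^d$. There are at most $C(W+2)/h$ of these times. ∎

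**Proposition III.2.** *Outside a subset of $\mathcal X$ of measure at most $C[h^{d-1}(W+2)+\varepsilon J(h)]$, the solution of (2) exists on $[0,4]$, keeps a distance greater than $h$ from the leader, and satisfies*

$$\int_0^4|F(x-x_l)|\,dt<\tfrac1{16}. \tag{4}$$

*Proof.* For the truncated system, let $I(t)=\int_0^t|F_h(x-x_l)|$. As long as $t\le4$ and $I(t)\le1/16$, we have $|v|\le17/16$ and $|x|\le5$. Hence

$$\min\{I(4),\tfrac1{16}\}\le\int_0^4|F_h(x-x_l)|\,\mathbf 1_{\{|x|\le5,\ |v|\le2\}}\,dt .$$

We have $|F|\le\varepsilon$ outside the unit ball. Thus, for every position of the leader,

$$\int_{|x|\le5}|F_h(x-x_l)|\,dx\le C\varepsilon\Big(1+\int_{h/2}^1r^{d-2\alpha}\,dr\Big)\le C\varepsilon J(h).$$

By (3) and Markov's inequality, the states with $I(4)\ge1/16$ have measure at most $C\varepsilon J(h)$. The remaining solutions have speed at most $2$. By Lemma III.1, those that come within $h$ of the leader have measure at most $Ch^{d-1}(W+2)$. The others solve (2). ∎

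**Theorem III.3.** *There are $\varepsilon_0,c>0$ with the following property. Suppose that $\varepsilon\le\varepsilon_0$ and that one of these conditions holds:*

1. *$\sigma<0$, with $W<\infty$ arbitrary;*
2. *$\sigma=0$ and $W\le e^{c/\varepsilon}$;*
3. *$\sigma>0$ and $W\le c\,\varepsilon^{-(d-1)/\sigma}$.*

*Then two followers that start in $\mathcal X$, and never meet the leader on $[0,4]$, are more than $2$ apart at time $4$. In particular, the path is not confining for any $\gamma$.*

*Proof.* Let $\mathcal X_\pm$ be the subsets of $\mathcal X$ on which the first velocity component satisfies $\pm v_1\ge3/4$. By Proposition III.2, there is a $c_0>0$ such that, if

$$h^{d-1}(W+2)+\varepsilon J(h)\le c_0, \tag{5}$$

then each of $\mathcal X_\pm$ contains a state for which the conclusion of that proposition holds. For such a state,

$$x(4)=x(0)+\frac{1-e^{-4\kappa}}{\kappa}\,v(0)+\int_0^4\frac{1-e^{-\kappa(4-t)}}{\kappa}\,F(x-x_l)\,dt .$$

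The coefficient of $v(0)$ exceeds $5/2$ because $\kappa\le1/4$. The integral has norm at most $1/4$ by (4). Hence $\pm x_1(4)\ge-\frac12+\frac{15}8-\frac14>1$, and the two followers are more than $2$ apart.

It remains to choose $h$. If $\sigma<0$, then $J$ is bounded, and (5) holds for small $\varepsilon$ and for $h$ small enough in terms of $W$. If $\sigma\ge0$, define $h$ by $\varepsilon J(h)=c_0/2$. Then $h=e^{1-c_0/(2\varepsilon)}$ for $\sigma=0$, and $h\le C\varepsilon^{1/\sigma}$ for $\sigma>0$. Condition (5) becomes $W+2\le c_0h^{1-d}/2$, which follows from the hypotheses for small $c$ and $\varepsilon_0$. ∎

**Remark III.4.** The bound also applies to a leader that knows the followers' states. Fix $W$ as in the theorem, with $\varepsilon<1/64$. The $W$-Lipschitz paths on $[0,4]$ with $|x_l(0)|\le4W+6$ form a compact set in the uniform norm. The pair of followers found for one path is also separated under all nearby paths, so finitely many pairs serve for the whole set. Every other $W$-Lipschitz path stays outside the ball of radius $6$, and then (4) holds on all of $\mathcal X$. Hence there is one finite group of followers that no path of speed at most $W$ confines, whatever feedback law generates the path.

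## IV. Averaging Analysis

We now let $\sigma\ge0$ and use partially periodic paths $x_l=\gamma+p(t)$, where $p$ traverses a closed curve on the unit sphere at constant speed. Let $\nu$ be the normalized arc length of this curve, counted with multiplicity. For $|y|<1$, define the depth, the averaged potential and the force scale by

$$\rho(y)=1-|y|,\qquad \Phi(y)=\frac{\varepsilon}{2\alpha-2}\int|y-p|^{2-2\alpha}\,d\nu(p),\qquad g(y)=\varepsilon\rho(y)^{-\sigma-1}.$$

The following lemma is proved in the Appendix.

**Lemma IV.1.** *For each $h\in(0,1/8]$, there is a closed curve on the unit sphere, of length at most $Ch^{2-d}$, such that whenever $\rho(y)\ge h$,*

$$\varepsilon\int|y-p|^{1-2\alpha}\,d\nu\le Cg(y), \tag{6}$$

$$c\,\varepsilon J(\rho(y))\le\Phi(y)\le C\varepsilon J(\rho(y))\le Cg(y), \tag{7}$$

$$y\cdot\nabla\Phi(y)\ge c_1g(y)-C\varepsilon . \tag{8}$$

*The constants do not depend on $h$. For $d=2$, the unit circle works for every $h$. If also $\alpha=3/2$, then*

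$$\Phi(y)=\frac{\varepsilon}{\pi}\log\frac1{\rho(y)}+O(\varepsilon). \tag{9}$$

A fast follower may rebound about $1/\kappa$ times before it slows down, and it may gain energy from the leader at each rebound. To control this gain, we need an approximate invariant whose error is exponentially small and proportional to the *local, time-averaged* force. The iteration below is Neishtadt's [12], carried out in norms that record these two features.

Let $D\subset\mathbb R^d\times\{|v|\le2\}$. For $z_0=(q_0,v_0)\in D$, let $B_r(z_0)$ be the open ball in $\mathbb C^{2d}$. We write $\{f_1,f_2\}=\nabla_qf_1\cdot\nabla_vf_2-\nabla_vf_1\cdot\nabla_qf_2$, and a bar denotes the mean over $s\in[0,1]$.

**Lemma IV.2.** *Let $H=\frac12v\cdot v+U(s,q)$. Suppose that $U$ is continuous, $1$-periodic in $s$, holomorphic on the union of the balls $B_{1/4}(z_0)$, $z_0\in D$, and real at real points. Suppose also that*

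$$\int_0^1\sup_{B_{1/4}(z_0)}|\nabla U|\,ds\le m(z_0)\le M\qquad(z_0\in D).$$

*There are $\mu_0,c_2,C>0$, depending only on $M$, such that for $0<\mu\le\mu_0$ there is a real $C^1$ function $G(s,z)$, $1$-periodic in $s$, with the following properties. For each $z_0\in D$, on the real part of $B_{1/16}(z_0)$,*

$$|G-\bar H|+|\nabla(G-\bar H)|\le C\mu\,m(z_0), \tag{10}$$

$$\int_0^1\sup_z\big|\partial_sG+\mu\{G,H\}\big|\,ds\le C\mu\,m(z_0)\,e^{-c_2/\mu}. \tag{11}$$

*Proof.* The formulas below do not involve $z_0$, so they define single functions on the unions of the balls. For the estimates, fix $z_0$ and write $m=m(z_0)$, $B_r=B_r(z_0)$ and $\|f\|_r=\int_0^1\sup_{B_r}|f|\,ds$. Set

$$M_1=3+4M,\qquad \beta=4M_1\mu,\qquad r_j=\tfrac14-2j\beta,\qquad n=\lfloor1/(32\beta)\rfloor ,$$

so that $r_n\ge3/16$. For $0\le j\le n$, we construct $H_j=K_j(z)+Z_j(s,z)$ with $\bar Z_j=0$ and

$$a_j:=\|\nabla Z_j\|_{r_j}\le2^{1-j}m,\qquad \|\nabla K_j\|_{r_j}\le3+M+(1-2^{-j})m . \tag{12}$$

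These bounds hold for $K_0=\bar H$ and $Z_0=H-\bar H$.

Given $H_j$, let $\chi_j=\mu\int_0^sZ_j$. This function is $1$-periodic, and $|\nabla\chi_j|\le\mu a_j\le\beta$ on $B_{r_j}$ for every $s$. Let $\Psi_j^\tau$ be its Hamiltonian flow with $s$ frozen. For $|\tau|\le1$, this flow moves points of $B_{r_j-\beta}$ by at most $\mu a_j$. The canonical change of variables $z=\Psi_j^1(s,z')$ turns $\mu H_j$ into $\mu H_{j+1}$, where

$$H_{j+1}=H_j\circ\Psi_j^1-\int_0^1Z_j\circ\Psi_j^\tau\,d\tau=K_j+P_j,$$

$$P_j=\int_0^1\{K_j+\tau Z_j,\chi_j\}\circ\Psi_j^\tau\,d\tau .$$

By (12), $\|P_j\|_{r_j-\beta}\le M_1\mu a_j$. Cauchy's estimate then gives

$$\|\nabla P_j\|_{r_{j+1}}\le M_1\mu a_j/\beta=a_j/4 .$$

Hence $K_{j+1}=K_j+\bar P_j$ and $Z_{j+1}=P_j-\bar P_j$ satisfy (12).

Define $\Theta=\Psi_{n-1}^{-1}\circ\dots\circ\Psi_0^{-1}$ and $G=K_n\circ\Theta$. The successive factors of $\Theta$ move a point of $B_{1/8}$ by at most $\sum\mu a_j\le4\mu m$ in total. For small $\mu$, all intermediate points therefore lie in $B_{3/16}$. On that ball, $|K_n-\bar H|\le4M_1\mu m$ and $|\nabla K_n|\le M_1$. Thus $|G-\bar H|\le C\mu m$ on $B_{1/8}$, and Cauchy's estimate gives (10).

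Finally, $\Theta$ maps solutions for $\mu H$ to solutions for $\mu H_n$, so

$$\partial_sG+\mu\{G,H\}=\mu\{K_n,Z_n\}\circ\Theta .$$

The left side of (11) is therefore at most $\mu M_1\,2^{1-n}m$. ∎

We now include the damping and the motion of the target. A virial term added to $G$ will absorb the error (11), even for followers that slide along the fence.

**Proposition IV.3.** *Let $M_0>0$. There are $\theta,C_0>0$, depending only on $d,\alpha,M_0$ and satisfying $C_0\theta\le1/4$, for which the following holds. Let $h\le1/8$, and let $p$ traverse the curve of Lemma IV.1 with period $T=\mu h$. Suppose that*

$$\varepsilon h^{-\sigma}\le M_0,\qquad \varepsilon\le\theta,\qquad \mu\le\frac{\theta}{\log(1/\kappa)},\qquad |\dot\gamma|\le\theta\kappa ,$$

*and that*

$$\Phi(y)>E^*:=\tfrac12+2\kappa+C_0(\varepsilon+\mu)\quad\text{whenever } h\le\rho(y)\le2h . \tag{13}$$

*Then $x_l=\gamma+p$ is confining.*

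*Proof.* In this proof, constants may depend on $M_0$ but not on $\theta$, which we take small. Note that $T\le\mu\le\theta$.

*Step 1: the approximate invariant.* Let $y=x-\gamma$, $w=\dot\gamma$, $q=y/h$ and $s=t/T$. Define

$$U(s,q)=\frac{\varepsilon}{2\alpha-2}\big[(hq-p(Ts))\cdot(hq-p(Ts))\big]^{1-\alpha}.$$

Then $\bar U(q)=\Phi(hq)$, and (2) becomes

$$\frac{dq}{ds}=\mu v-\mu w,\qquad \frac{dv}{ds}=-\mu\nabla_qU-\kappa Tv . \tag{14}$$

Let $D=\{(q,v):\rho(hq)\ge h,\ |v|\le2\}$. For $z_0\in D$, put $y_0=hq_0$ and $\xi=y_0-p$, so that $|\xi|\ge h$. On $B_{1/4}(z_0)$, the vector $hq-p$ differs from $\xi$ by at most $|\xi|/4$. The bracket in $U$ thus differs from $|\xi|^2$ by at most $\frac9{16}|\xi|^2$. Hence the principal branch of $U$ is holomorphic there, and $|\nabla_qU|\le C\varepsilon h|\xi|^{1-2\alpha}$.

By (6), Lemma IV.2 applies with

$$m(z_0)=Chg(y_0)\le CM_0,\qquad\text{so that}\qquad \mu\,m(z_0)=CTg(y_0).$$

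For small $\theta$, the hypothesis on $\mu$ and the bound $\kappa\le1/4$ give

$$e^{-c_2/\mu}\le\kappa^{c_2/\theta}\le\theta\kappa .$$

*Step 2: one period.* From now on, a subscript $j$ denotes the value along the solution at time $jT$. Suppose that $z_j=(q_j,v_j)\in D$. As long as the solution stays in $B_{1/16}(z_j)$ during the next period, (14) gives

$$|y-y_j|\le4T,\qquad |v-v_j|\le C\mu .$$

It therefore stays in that ball for the whole period, and in particular $|y|<1$. Let $Q_j=\int_{jT}^{(j+1)T}|v|^2\,dt$. Along the solution,

$$\frac{dG}{ds}=\big(\partial_sG+\mu\{G,H\}\big)-\mu\,w\cdot\nabla_qG-\kappa T\,v\cdot\nabla_vG .$$

By (10), $|\nabla_qG|\le Chg_j$ and $|\nabla_vG-v|\le CTg_j$. Together with (11), this yields

$$G_{j+1}-G_j\le-\kappa Q_j+C\theta\kappa\,Tg_j . \tag{15}$$

Next, let $S=y\cdot v+\frac\kappa2|y|^2$. Then

$$\dot S=|v|^2+y\cdot F(y-p)-w\cdot(v+\kappa y).$$

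During the period, the $y$-gradient of $y\cdot F(y-p)$ is at most $C\varepsilon|y_j-p|^{1-2\alpha}/h$. By (6), freezing $y$ at $y_j$ changes the integral of this term by at most $C\mu Tg_j$. The frozen integral equals $-Ty_j\cdot\nabla\Phi(y_j)$. Hence (8) gives

$$S_{j+1}-S_j\le Q_j-(c_1-C\theta)Tg_j+C\theta T . \tag{16}$$

Define

$$\mathcal L=G+\frac\kappa4S,\qquad E=\tfrac12|v|^2+\Phi(y).$$

We combine (15) and (16), and use $Q_j\ge T(|v_j|^2-C\mu)$ and $\Phi\le Cg$. For small $\theta$, the result is

$$\mathcal L_{j+1}-\mathcal L_j\le\kappa T\,(C\theta-cE_j). \tag{17}$$

Thus $\mathcal L$ does not increase over the period if $E_j\ge1/4$, and in any case it increases by at most $C\mu$. By (10), we also have $|\mathcal L-E|\le\eta:=\kappa+C\mu$ on $D$.

*Step 3: induction.* Initially, $E_0\le\frac12+C'\varepsilon$ for a constant $C'$, by (7). We claim that for every $j$,

$$z_j\in D,\qquad \rho(y_j)>2h,\qquad \mathcal L_j\le\tfrac12+C'\varepsilon+\eta . \tag{18}$$

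This holds for $j=0$. Choose $C_0$ so that $\frac12+C'\varepsilon+2\eta\le E^*$, and decrease $\theta$ so that $C_0\theta\le1/4$.

If (18) holds for $j$, then $E_j\le E^*\le3/2$, so $|v_j|\le\sqrt3$. Step 2 then gives $z_{j+1}\in D$. If $E_j\ge1/4$, we have $\mathcal L_{j+1}\le\mathcal L_j$. Otherwise,

$$\mathcal L_{j+1}\le\tfrac14+\eta+C\mu\le\tfrac12+\eta .$$

In both cases the last inequality in (18) holds for $j+1$. Therefore $\Phi(y_{j+1})\le E_{j+1}\le E^*$, and (13) forces $\rho(y_{j+1})>2h$. This proves (18). By Step 2, $|y(t)|<1$ for all $t\ge0$. ∎

We can now state the main result, in the original units.

**Theorem IV.4.** *Let $d\ge2$ and $\alpha>1$. There are $\varepsilon_0,\theta,c,C>0$, depending only on $d$ and $\alpha$, such that the following holds whenever $\varepsilon\le\varepsilon_0$, $V\ge4kR$ and $|\dot\gamma|\le\theta kR$.*

1. *If $\alpha<(d+1)/2$, then $W_*=\infty$.*
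2. *If $\alpha=(d+1)/2$, then*
$$e^{c/\varepsilon}\le\frac{W_*}{V}\le e^{C/\varepsilon}\log\frac{V}{kR}.$$
3. *If $\alpha>(d+1)/2$, then*
$$c\,\varepsilon^{-\frac{d-1}{2\alpha-d-1}}\le\frac{W_*}{V}\le C\,\varepsilon^{-\frac{d-1}{2\alpha-d-1}}\log\frac{V}{kR}.$$

*For $d=2$, in cases 2 and 3, the path $x_l=\gamma+R(\cos\omega t,\sin\omega t)$ is confining whenever $\omega R/V$ is at least the stated upper bound.*

*Proof.* The first claim and the lower bounds follow from Theorem III.3.

For the upper bounds, define $h$ by $c\,\varepsilon J(2h)=2$, where $c$ is the constant in (7). For small $\varepsilon$, we have $h\le1/8$. Moreover, $h\ge e^{-C/\varepsilon}$ if $\sigma=0$, and $h$ is comparable to $\varepsilon^{1/\sigma}$ if $\sigma>0$. In both cases, $\varepsilon h^{-\sigma}$ is bounded by a constant $M_0(d,\alpha)$.

Condition (13) holds because $\Phi\ge2>E^*$ on the layer in question. By Proposition IV.3, every period $T\le\theta h/\log(1/\kappa)$ gives a confining path. For the largest such period, the scaled speed of the leader is at most

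$$Ch^{2-d}/T+\theta\kappa\le Ch^{1-d}\log(1/\kappa). \qquad ∎$$

## V. The Inverse-Square Law

In the critical planar case, the bounds of Theorem IV.4 differ in the constant in the exponent. For the input of [1], this constant can be found exactly.

**Theorem V.1.** *Let $d=2$, $\alpha=3/2$ and $\gamma\equiv0$. Fix $A,k,R>0$ and $\delta\in(0,1)$. For all sufficiently large $V$, the path $x_l=R(\cos\omega t,\sin\omega t)$, $\omega>0$, is confining if*

$$\frac{\omega R}{V}\ge\exp\Big((1+\delta)\frac{\pi RV^2}{2A}\Big),$$

*and is not confining if*

$$\frac{\omega R}{V}\le\exp\Big((1-\delta)\frac{\pi RV^2}{2A}\Big).$$

*Proof.* We use the scaled variables, write $\omega$ for the scaled frequency, and set $T=2\pi/\omega$. As $V\to\infty$, both $\varepsilon$ and $\kappa$ tend to $0$, and $\log(1/\kappa)=O(\log(1/\varepsilon))$.

*Confinement.* Take $h=\exp(-(1+\delta/2)\pi/(2\varepsilon))$. Then

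$$\mu=T/h\le2\pi e^{-\delta\pi/(4\varepsilon)},$$

so $E^*\to1/2$. By (9), $\Phi\ge\frac12+\frac\delta4-O(\varepsilon)$ on the layer in (13). Proposition IV.3 applies with $M_0=1$.

*Escape.* By Theorem III.3, we may assume that $\omega\ge e^{c/\varepsilon}$, so that $T\to0$. Consider the truncated system with $h=\sqrt\varepsilon\,T$. Let $\lambda=\delta/8$ and $b=\sqrt\delta/2$, and define

$$\mathcal Y=\Big\{\tfrac14\le|x|\le\tfrac12,\ \ \big|v-(1-\lambda)\,x/|x|\big|\le\lambda\Big\}\subset\mathcal X .$$

We show that every solution starting in $\mathcal Y$ leaves the disc by time $3/b$, with speed at most $2$ until then. All $o(1)$ terms are uniform in the initial state, in $\omega$ and in $j$.

As before, a subscript $j$ denotes the value at time $jT$. Let $E=\frac12|v|^2+\Phi(x)$, let $\Lambda=x\wedge v$ be the angular momentum, and let $b_j=v_j\cdot x_j/|x_j|$ be the radial velocity.

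Suppose that $\rho_j\ge10T$ and $|v_j|\le3/2$. As long as $|v|\le2$ during the next period, the follower moves by at most $2T\le\rho_j/5$, and the truncation is inactive. By (6), the impulse over the period is $O(\varepsilon T/\rho_j)=O(\varepsilon)$, so the speed does stay below $2$.

Inequality (6) also gives $|\nabla\Phi|\le C\varepsilon/\rho$ and $\int|\nabla F(x-p)|\,d\nu\le C\varepsilon/\rho^2$, which bounds the Hessian of $\Phi$. Freezing $x$ at $x_j$ and writing $\eta_j=\varepsilon T^2/\rho_j^2+\kappa T$, we obtain

$$v_{j+1}=v_j-T\nabla\Phi(x_j)+O(\eta_j),\qquad x_{j+1}=x_j+Tv_j+O(\rho_j\eta_j). \tag{19}$$

Since $\Phi$ is radial, Taylor expansion now gives

$$E_{j+1}-E_j=O(\eta_j),\qquad \Lambda_{j+1}-\Lambda_j=O(\eta_j). \tag{20}$$

We claim that $b_j\ge b$, $|x_j|\ge1/4$ and $|v_j|\le3/2$, up to and including the first $j$ with $\rho_j<10T$. This is true for $j=0$. Suppose that it holds for all $i<j$, and that $\rho_i\ge10T$ for these $i$. By (19), $|x_{i+1}|\ge|x_i|+bT/2$. Hence $jT\le2/b$, and

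$$\sum_{i<j}\eta_i\le\varepsilon\sum_{n\ge0}(10+nb/2)^{-2}+\frac{2\kappa}{b}=o(1).$$

By (20), it follows that

$$(1-2\lambda)^2-o(1)\le2E_j\le1+o(1),\qquad |\Lambda_j|\le\lambda/2+o(1).$$

In particular, $|v_j|\le3/2$. Since $\rho_j\ge8T$, (9) and the upper bound on $\omega$ give $2\Phi(x_j)\le1-\delta+o(1)$. Therefore

$$b_j^2=2E_j-2\Phi(x_j)-\frac{\Lambda_j^2}{|x_j|^2}\ge\delta-4\lambda-o(1)=\frac\delta2-o(1)>b^2 .$$

As $b_j-b_{j-1}=o(1)$, we conclude that $b_j\ge b$. This proves the claim.

Now start from the first $j$ with $\rho_j<10T$, and consider the next $n=\lceil20/b\rceil$ periods. As long as $|v|\le2$, we have $|x|\ge1/2$. The angle $\varphi$ from the follower to the leader then changes at a rate between $\omega/2$ and $2\omega$. Taking $\varphi\in[-\pi,\pi]$ modulo $2\pi$, we have $|x-x_l|\ge c|\varphi|$, and hence

$$|F_h|\le C\varepsilon\min\{\varphi^{-2},h^{-2}\}.$$

Each of the at most $2n+1$ revolutions of $\varphi$ contributes an impulse of at most $C\varepsilon/(\omega h)=O(\sqrt\varepsilon)$. Thus $v=v_j+o(1)$ throughout these periods. The follower advances by $(b-o(1))nT>10T$ in the direction of $x_j$, so it leaves the disc by time $3/b$.

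Finally, apply Lemma III.1 with $t_1=3/b$. The states in $\mathcal Y$ whose solutions come within $h$ of the leader before leaving have measure $O(h(\omega+2))=O(\sqrt\varepsilon)$. The measure of $\mathcal Y$ is positive and depends only on $\delta$. Hence some escaping solution of the truncated system is a solution of (2). ∎

## VI. Conclusion

We bounded the speed that one repulsive leader needs in order to confine a prescribed set of fast, non-interacting followers about a slow trajectory. In the plane, confinement of arbitrarily fast followers is possible exactly when $\alpha\ge3/2$. For $\alpha>3/2$, we found the exponent of the required speed and showed that circling attains it.

Two gaps remain. First, we have not determined whether the factor $\log(V/kR)$ in Theorem IV.4 is necessary when $V/kR\to\infty$. It is the price that our proof pays for preventing energy gain over many rebounds. Second, the constant $\pi/2$ in Theorem V.1 is proved only for the circular input, and another path might have a smaller one. Followers that repel each other are a further direction for future work.

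## Appendix

*Proof of Lemma IV.1.* We first construct a closed curve whose normalized arc length satisfies

$$c\,r^{d-1}\le\nu(\{p:|p-e|\le r\})\le Cr^{d-1}\qquad(|e|=1,\ h\le r\le2). \tag{21}$$

For $d=2$, the circle has this property. For $d\ge3$, choose a maximal $h/10$-separated subset of the sphere in the geodesic metric. Join two of its points by a geodesic arc if their distance is at most $h/4$. The open caps of radius $h/8$ about these points cover the sphere, so the resulting graph is connected. Its degrees are bounded, and its edges have length comparable to $h$.

Doubling every edge gives an Eulerian graph, and we take an Euler tour. There are at most $Ch^{1-d}$ vertices, so the tour has length at most $Ch^{2-d}$. A cap of radius $r\ge h$ contains every edge issuing from the concentric cap of radius $r/2$. It meets only edges issuing from the concentric cap of radius $2r$. Each of these two caps contains a number of vertices comparable to $(r/h)^{d-1}$. This gives (21).

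Write $y=|y|e$ with $|e|=1$, and let $\rho=\rho(y)\ge h$. Then $|y-p|$ is comparable to $\rho+|p-e|$. For $a\ge d-1$, the identity

$$\int(\rho+|p-e|)^{-a}\,d\nu=a\int_0^\infty\frac{\nu(\{|p-e|\le r\})}{(\rho+r)^{a+1}}\,dr$$

and (21) show that $\int|y-p|^{-a}\,d\nu$ is comparable to $1+\int_\rho^1r^{d-2-a}\,dr$. Here the range $r\le\rho$ contributes at most $C\rho^{d-1-a}$. Taking $a=2\alpha-1$ and $a=2\alpha-2$ gives (6) and (7).

For $|p|=1$, we have $-2y\cdot(y-p)=1-|y|^2-|y-p|^2$. Therefore

$$y\cdot\nabla\Phi=\frac\varepsilon2\int\Big[(1-|y|^2)\,|y-p|^{-2\alpha}-|y-p|^{2-2\alpha}\Big]d\nu\ge c\,g(y)-C\varepsilon J(\rho),$$

where we used the case $a=2\alpha$. Since $\rho^{\sigma+1}J(\rho)\to0$ as $\rho\to0$, this implies (8).

Finally, let $d=2$ and $\alpha=3/2$. For $|y|\le1/2$, (9) is immediate. For $|y|\ge1/2$,

$$\Phi(y)=\frac{\varepsilon}{2\pi}\int_{-\pi}^{\pi}\frac{d\varphi}{\sqrt{\rho^2+4|y|\sin^2(\varphi/2)}} .$$

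Replacing $4\sin^2(\varphi/2)$ by $\varphi^2$ changes the integrand by $O(1)$. The resulting integral is

$$2|y|^{-1/2}\operatorname{arsinh}\big(\pi|y|^{1/2}/\rho\big)=2\log(1/\rho)+O(1),$$

which gives (9). ∎

## References

[1] K. Elamvazhuthi, S. Wilson and S. Berman, "Confinement control of double integrators using partially periodic leader trajectories," *Proc. American Control Conference*, 2016. arXiv:1510.00109.

[2] A. Bressan and D. Zhang, "Control problems for a class of set valued evolutions," *Set-Valued Var. Anal.* 20 (2012), 581–601.

[3] R. M. Colombo and N. Pogodaev, "Confinement strategies in a model for the interaction between individuals and a continuum," *SIAM J. Appl. Dyn. Syst.* 11 (2012), 741–770.

[4] A. Bressan, M. Mazzola and K. T. Nguyen, "Approximation of sweeping processes and controllability for a set-valued evolution," *SIAM J. Control Optim.* 57 (2019), 2487–2514.

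[5] R. K. Singh and D. Chakraborty, "Planar herding of multiple evaders with a single herder," arXiv:2505.10048.

[6] D. Ko and E. Zuazua, "Asymptotic behavior and control of a 'guidance by repulsion' model," arXiv:1911.01133.

[7] N. Friedman, L. Khaykovich, R. Ozeri and N. Davidson, "Compression of cold atoms to very high densities in a rotating-beam blue-detuned optical trap," *Phys. Rev. A* 61 (2000), 031403.

[8] M. Braun, A. Würger and F. Cichos, "Trapping of single nano-objects in dynamic temperature fields," *Phys. Chem. Chem. Phys.* 16 (2014), 15207–15213.

[9] T. G. McGee and J. K. Hedrick, "Guaranteed strategies to search for mobile evaders in the plane," *Proc. American Control Conference*, 2006.

[10] R. M. Francos and A. M. Bruckstein, "Search for smart evaders with sweeping agents," arXiv:1905.04006.

[11] M. Aizenman, "A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$," *Duke Math. J.* 45 (1978), 809–813.

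[12] A. I. Neishtadt, "The separation of motions in systems with rapidly rotating phase," *J. Appl. Math. Mech.* 48 (1984), 133–139.
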